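\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand\bbR{\mathbb R}
\newcommand\bbC{\mathbb C}
\newcommand\bbZ{\mathbb Z}
\newcommand\bbB{\mathbb B}
\newcommand\cM{\mathcal M}
\newcommand\cE{\mathcal E}
\newcommand\dist{\operatorname{dist}}

\title{Counting the Solutions of the Phase Retrieval Problem\\ at Finite Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barnett, Epstein, Greengard and Magland showed that very different images with the same support can have Fourier magnitudes that agree to any given precision. We determine how many such images there can be. Consider real images supported in a cube of $N^d$ pixels, with $d\ge2$ and $N$ large, whose doubly oversampled magnitudes are known to relative precision $\epsilon$. Let $L=\min\{N,\log(e/\epsilon)\}$. For each fixed $0<\delta<\sqrt2$, the largest possible number of solutions at mutual relative distance at least $\delta$, up to trivial associates, is
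\[
\exp\Theta\bigl(N^d/L^{d-1}\bigr).
\]
For a small fixed $\delta$ and $\epsilon\ge e^{-cN}$, non-negative images already attain this order. The upper bound holds for every image, with no assumption of genericity, transversality or sharp edges. It rests on a Morse-theoretic count of the approximate factors of a holomorphic function of several variables.
\end{abstract}

\section{Introduction}

A coherent diffraction experiment records the modulus of the Fourier transform of an object, and the object must be recovered from this modulus and a bound on its support. With exact data the ambiguity is well understood. The $Z$-transform of a discrete image is a polynomial, and the other solutions arise by reflecting some of its irreducible factors. In one dimension this is the classical flipping of zeros \cite{Walther,BP}. In higher dimensions a generic polynomial is irreducible, and the solution is generically unique \cite{Hayes}.

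Measured data have finite precision, and much less is known about the set of images that fit them. Seldin and Fienup \cite{SF} studied images that lie near ambiguous ones. Barnett, Epstein, Greengard and Magland \cite{BEGM,book} called the general phenomenon \emph{$\epsilon$-non-uniqueness}, and described two sources of it. The first is proximity to a reducible polynomial. The second, which they call \emph{microlocal}, occurs when the spectrum is concentrated on separate islands, whose signs and translations can then be changed independently. They observe that this produces a large collection of solutions. They leave open which images are $\epsilon$-unique, and their analysis does not limit the ambiguity that other mechanisms might cause.

In this paper we find that limit. We construct families of approximate solutions by flipping zeros separately inside many thin spectral strips. We then prove that, up to a constant in the exponent, no image has more solutions than these, at any precision.

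\begin{remark}
Disconnectedness of the measurements is a known cause of instability in other forms of phase retrieval \cite{CCD,ADGY,GR}. Those papers compare two signals, or prove stability under a hypothesis on the signal. Elser and Eisebitt \cite{EE} treat noisy phase retrieval of random binary objects as a communication channel. We know of no earlier bound, valid for all images and improving with the precision, on the number of approximate solutions when $d\ge 2$.
\end{remark}

\subsection{The Discrete Problem at Finite Precision}

We use the model of \cite{BEGM}. Fix $d\ge2$, and let $J=\{0,\dots,2N-1\}^d$ and $S=\{0,\dots,N-1\}^d$. An image is a vector $f\in\bbR^J$, and $B_S$ is the space of images supported in $S$. The measurement map is
\[
\cM(f)=(2N)^{-d/2}\Bigl(\,\Bigl|\sum_{j\in J}f_je^{\pi i j\cdot k/N}\Bigr| : k\in J\Bigr),
\]
normalized so that $\|\cM(f)\|=\|f\|$ in the Euclidean norm. The \emph{trivial associates} of $f$ are generated by periodic translations, inversion and change of sign. There are at most $4(2N)^d$ of them. We write $\dist(f,g)$ for the least distance from $f$ to a trivial associate of $g$.

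\begin{definition}
For $f\in B_S$ with $\|f\|=1$, and $0\le\epsilon\le1$, the \emph{solution set} is
\[
\Sigma_\epsilon(f)=\{g\in B_S:\ \|\cM(g)-\cM(f)\|\le\epsilon\}.
\]
We let $K(N,\epsilon,\delta)$ be the largest cardinality of a subset of any $\Sigma_\epsilon(f)$ whose distinct members satisfy $\dist(g,g')\ge\delta$.
\end{definition}

Throughout the paper
\[
L=\min\{N,\log(e/\epsilon)\},
\]
with $L=N$ if $\epsilon=0$. It is proportional to the number of accurate digits, capped at $N$.

The two known mechanisms suggest two different sizes for $K$. The $Z$-transform has at most $d(N-1)$ irreducible factors, so exact factorization offers $O(N)$ binary choices. A Gaussian wave packet that fits in $S$ to precision $\epsilon$ has spectral diameter at least of order $L/N$, so the islands of \cite{BEGM} number at most about $(N/L)^d$. When $1\ll L\ll N$, the true value of $\log K$ is much larger than either quantity.

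\subsection{The Size of the Solution Set}

\begin{theorem}\label{t:main}
Let $0<\delta<\sqrt2$. There are positive constants $c,C,N_0$, depending only on $d$ and $\delta$, such that for all $N\ge N_0$ and $0\le\epsilon\le1$,
\[
c\,\frac{N^d}{L^{d-1}}\ \le\ \log K(N,\epsilon,\delta)\ \le\ C\,\frac{N^d}{L^{d-1}}.
\]
\end{theorem}

For planar images, the worst-case number of undetermined bits per pixel is thus inversely proportional to the number of accurate digits. It falls to the level of the exact problem only when the data have on the order of $N$ digits. Each inequality has a more precise form.

\begin{theorem}\label{t:lower}
\textup{(a)} Let $0<\delta<\sqrt2$. There are $c,N_0>0$, depending only on $d$ and $\delta$, with the following property. For $N\ge N_0$ and $0\le\epsilon\le1$ there are at least $\exp(cN^d/L^{d-1})$ unit vectors in $B_S$, any two of which satisfy
\[
\|\cM(g)-\cM(g')\|\le\epsilon,\qquad \dist(g,g')\ge\delta .
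\]
\textup{(b)} There are $\delta_0,c',N_0'>0$, depending only on $d$, such that if $\delta=\delta_0$, $N\ge N_0'$ and $e^{-c'N}\le\epsilon\le1$, then there is such a family of at least $\exp(c'N^d/L^{d-1})$ non-negative images supported in $[0,N/2]^d$.
\end{theorem}

The experiments in \cite{BEGM} indicate that non-negativity is a more effective constraint than support. Part (b) shows that, in its range of parameters, non-negativity does not reduce the order of the worst-case ambiguity.

\begin{theorem}\label{t:upper}
There are $c,C>0$, depending only on $d$, such that for every $N$, every unit vector $f\in B_S$ and every $0\le\epsilon\le1$, the set $\Sigma_\epsilon(f)$ is a union of at most $\exp(CN^d/L^{d-1})$ sets, each of Euclidean diameter at most $C\exp(-cL^{1/(6d+3)})$.
\end{theorem}

Theorem~\ref{t:main} follows at once. The lower bound is Theorem~\ref{t:lower}(a). If $L$ exceeds a constant depending on $d$ and $\delta$, the sets in Theorem~\ref{t:upper} have diameter less than $\delta$, which gives the upper bound. For smaller $L$, the volume bound $K\le(1+4/\delta)^{N^d}$ suffices, since $\Sigma_\epsilon(f)$ lies in the ball of radius $2$.

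\subsection{Contents of the Paper}

Section~\ref{s:lower} contains the construction. In Section~\ref{s:factors} we count the approximate factors of a holomorphic function on a ball. In Section~\ref{s:upper} we apply this count on spectral cells of about $L^d$ samples. Each cell carries only $O(L)$ bits of ambiguity, and Theorem~\ref{t:upper} follows.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$, except that in Section~\ref{s:sep} they may also depend on $\delta$. Norms of periodic functions are taken with respect to Haar probability measure. Auxiliary notation is local to each section.

\section{Flipping Zeros in Spectral Strips}\label{s:lower}

In this section an image is identified with the trigonometric polynomial $\hat f(\theta)=\sum f_je^{ij\cdot\theta}$. We write $\theta=(\theta_1,\theta')$ and $j=(j_1,j')$, and set $n=\lfloor N/4\rfloor$ and $m=2\lfloor n/2\rfloor$.

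\subsection{A Family in One Variable}

Fix $\lambda\ge1$ and put $\rho=e^{-\lambda/m}$. For each root $\omega$ of $\omega^m=-1$ let
\[
b_\omega(z)=\frac{\rho-\bar\omega z}{1-\rho\bar\omega z}.
\]
Let $\omega_1,\dots,\omega_{m/2}$ be the roots in the upper half plane. For $\sigma\in\{0,1\}^{m/2}$ define
\[
\beta_\sigma=\prod_k(b_{\omega_k}b_{\bar\omega_k})^{\sigma_k},\qquad P_\sigma(z)=(1+e^{-\lambda}z^m)\,\beta_\sigma(z).
\]
Since $\prod_\omega(1-\rho\bar\omega z)=1+e^{-\lambda}z^m$, each $P_\sigma$ is a real polynomial of degree at most $m$. On the unit circle $|P_\sigma|=|P_0|\le2$, and $1\le\|P_0\|_2^2\le2$.

\begin{lemma}\label{l:blaschke}
If $\sigma$ and $\sigma'$ differ in $h$ places, then $\|\beta_\sigma-\beta_{\sigma'}\|_2^2\le8\lambda h/m$. If $\sigma$ is uniformly distributed and $m\ge m_0(\lambda)$, then $\|\mathbb E\beta_\sigma\|_2\le4/\lambda$.
\end{lemma}

\begin{proof}
If $\sigma$ has $t$ non-zero entries, then
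\[
\|\beta_\sigma-1\|_2^2=2-2\beta_\sigma(0)=2(1-\rho^{2t})\le4\lambda t/m .
\]
For the first claim, cancel the common factors of $\beta_\sigma$ and $\beta_{\sigma'}$ and compare each remaining product with $1$.

Next, $\mathbb E\beta_\sigma=\prod_k\frac12(1+b_{\omega_k}b_{\bar\omega_k})$, and each factor has modulus at most $1$ on the circle. Fix $z\ne\pm1$ on the circle and let $\omega$ be the root nearest to $z$. As $m\to\infty$,
\[
|1+b_\omega(z)|\le\frac{2\pi/m}{1-\rho}\to\frac{2\pi}\lambda,
\qquad
|1-b_{\bar\omega}(z)|\le\frac{2(1-\rho)}{|1-\rho\omega z|}\to0 .
\]
Hence $\limsup|\mathbb E\beta_\sigma(z)|\le\pi/\lambda$. Fatou's lemma, applied to $1-|\mathbb E\beta_\sigma|^2$, completes the proof.
\end{proof}

\subsection{The Strips}

Let $\ell=\lceil C_0\log(e/\epsilon)\rceil$, where $C_0$ is a large constant, and let $q=\lfloor n/\ell\rfloor$. If $\epsilon=0$ we take $q=0$.

Suppose first that $q\ge16$. Put $M=4\lfloor q/16\rfloor$, so that $q/8\le M\le q/4$, and define the window
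\[
w(\theta')=\prod_{k=2}^d\Bigl(\frac1q\sum_{j=0}^{q-1}e^{ij\theta_k}\Bigr)^{\ell}.
\]
Tile the $\theta'$-torus by half-open cubes $I_\gamma$ of side $2\pi/M$, where the coordinates of the center $\gamma$ are odd multiples of $\pi/M$. The average in parentheses has modulus at most $\min\{1,\pi/(q|\theta_k|)\}$ for $|\theta_k|\le\pi$. In one variable, the centers other than the nearest one therefore contribute at most $2\sum_{j\ge1}(4(2j-1))^{-\ell}\le3\cdot4^{-\ell}$. Taking products,
\begin{equation}\label{e:tail}
\sum_{\gamma\ne\gamma_0}|w(\theta'-\gamma)|\le C4^{-\ell}\qquad\text{for }\theta'\in I_{\gamma_0}.
\end{equation}

Let $\Gamma$ be the set of the $M^{d-1}/2$ centers whose cubes lie in $\{\pi/2\le|\theta_2|\le\pi\}$. The map $\gamma\mapsto-\gamma$ acts on $\Gamma$ without fixed points. Assign a string $\sigma(\gamma)=\sigma(-\gamma)\in\{0,1\}^{m/2}$ to each pair. The whole assignment $\sigma$ is a string of $D=mM^{d-1}/8$ bits. Define
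\begin{align*}
\hat f_\sigma(\theta)&=\sum_{\gamma\in\Gamma}P_{\sigma(\gamma)}(e^{i\theta_1})\,w(\theta'-\gamma),\\
U_\sigma(\theta)&=\sum_{\gamma\in\Gamma}P_{\sigma(\gamma)}(e^{i\theta_1})\,w(\theta'-\gamma)\,1_{I_\gamma}(\theta').
\end{align*}
Then $f_\sigma$ is a real image supported in $[0,n]^d$. The modulus of $U_\sigma$ does not depend on $\sigma$, and by \eqref{e:tail},
\begin{equation}\label{e:sup}
\sup|\hat f_\sigma-U_\sigma|\le C4^{-\ell}.
\end{equation}

Let $\nu=\|U_\sigma\|_2$. By Bernstein's inequality, each one-variable factor of $w$ has modulus at least $1/2$ for $|\theta_k|\le1/(2q\ell)$. Thus $\nu^2\ge c\ell^{-(d-1)}$. If $C_0$ is large, it follows from \eqref{e:sup} that $g_\sigma=f_\sigma/\|f_\sigma\|$ and $u_\sigma=U_\sigma/\nu$ satisfy
\begin{equation}\label{e:close}
\|\hat g_\sigma-u_\sigma\|_2\le e^{-\ell},\qquad \|\cM(g_\sigma)-\cM(g_{\sigma'})\|\le e^{-\ell}\le\epsilon .
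\end{equation}

If $q<16$ we take $\hat f_\sigma=U_\sigma=P_\sigma(e^{i\theta_1})$ and $D=m/2$. Both left sides in \eqref{e:close} then vanish.

\subsection{Separation}\label{s:sep}

\begin{proof}[Proof of Theorem~\ref{t:lower}(a)]
Put $\eta=(2-\delta^2)/8$ and $\lambda=8/\eta$. Take $C_0$ large enough that also $e^{-\ell}\le\eta$. If $q\ge16$ then $M\ge cN/L$, and if $q<16$ then $L\ge cN$. In both cases
\[
D\ge m/2\qquad\text{and}\qquad D\ge cN^d/L^{d-1}.
\]
The terms of $U_\sigma$ have disjoint supports. Hence Lemma~\ref{l:blaschke} gives, for large $N$,
\begin{equation}\label{e:holder}
\|u_\sigma-u_{\sigma'}\|_2^2\le16\lambda\,\frac{h(\sigma,\sigma')}{D},\qquad \|\mathbb Eu_\sigma\|_2\le\frac8\lambda=\eta,
\end{equation}
where $h$ is the Hamming distance.

We use the following form of concentration on the cube \cite[Proposition 2.1.1]{Talagrand}. For non-empty $\mathcal A\subset\{0,1\}^D$ and $t\ge0$,
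\[
\mathbb P\{h(\sigma,\mathcal A)\ge t\}\le e^{-t^2/D}/\mathbb P(\mathcal A).
\]
Fix a unit image $g$, and let $X(\sigma)=\operatorname{Re}\langle u_\sigma,\hat g\rangle$ and $\mathcal A=\{X\le2\eta\}$. Since $X\ge-1$ and $\mathbb EX\le\eta$, Markov's inequality gives $\mathbb P(\mathcal A)\ge\eta/3$. If $X(\sigma)>3\eta$, then $h(\sigma,\mathcal A)\ge\eta^2D/(16\lambda)$ by \eqref{e:holder}. Using \eqref{e:close}, we obtain
\[
\mathbb P\{\|g_\sigma-g\|<\delta\}=\mathbb P\{\langle g_\sigma,g\rangle>4\eta\}\le\mathbb P\{X>3\eta\}\le Ce^{-cD}.
\]

Now select strings one at a time. After each selection, discard every string whose image is at distance less than $\delta$ from a trivial associate of the selected image. Each step discards a fraction at most $4(2N)^dCe^{-cD}$ of the cube. Since $D\ge m/2$, for large $N$ we select at least $e^{c_1D}$ strings, where $c_1>0$ depends only on $\delta$.
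\end{proof}

\subsection{The Non-negativity Constraint}

We add one fixed background to many of the $f_\sigma$. It must dominate them pixel by pixel, have comparable norm, and have almost no spectrum in the strips.

\begin{proof}[Proof of Theorem~\ref{t:lower}(b)]
Start with the $e^{c_1D}$ strings selected above for $\delta=1$. The constant $C_0$ is fixed at the end of the proof. We then take $c'$ small enough to ensure $q\ge16$.

The pixel values are $f_{\sigma,j}=w_{j'}\,p_\sigma(j)$, where the $w_{j'}\ge0$ are the coefficients of $w$, and
\[
p_\sigma(j)=\sum_{\gamma\in\Gamma}P_{\sigma(\gamma),j_1}e^{-ij'\cdot\gamma}.
\]
The modulus $|p_\sigma|$ has period $M$ in each coordinate of $j'$. Let $\Pi=\{0,\dots,m\}\times\{0,\dots,M-1\}^{d-1}$, so that $|\Pi|\le16D$. Define $\kappa>0$ by $|\Pi|\kappa^2=M^{2(d-1)}$. Parseval's identity gives $\sum_\Pi p_\sigma^2\le|\Pi|\kappa^2$.

For $A\ge1$, the integer array $t_\sigma=\lfloor|p_\sigma|/(A\kappa)\rfloor$ satisfies $\sum_\Pi t_\sigma\le\sum_\Pi t_\sigma^2\le|\Pi|/A^2$. The number of such arrays is at most
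\[
\binom{|\Pi|+\lfloor|\Pi|/A^2\rfloor}{|\Pi|},
\]
which is at most $e^{c_1D/2}$ for a large absolute constant $A$. So at least $e^{c_1D/2}$ of our strings share one array $t$. We keep these strings. For each of them $|f_\sigma|\le v$, where
\[
v_j=A\kappa\,w_{j'}(t(j)+1)\quad\text{for }0\le j_1\le m,\qquad v_j=0\quad\text{otherwise.}
\]

To bound $\|v\|$, consider $M^{-(d-1)}\sum_\gamma e^{ij'\cdot\gamma}w(\theta'-\gamma)$, where the sum is over all centers. Its coefficients are $\pm w_k$ for $k\equiv j'\pmod M$, and zero for other $k$. By \eqref{e:tail} its norm is at most $CM^{-(d-1)}\nu$. Hence
\[
\|v\|^2\le CM^{-2(d-1)}\nu^2A^2\kappa^2\sum_\Pi(t+1)^2\le C\nu^2 .
\]

Next define a kernel by $k_0=1$ and
\[
k_j=\Bigl(\frac{\sin(\pi j/8)}{\pi j/8}\Bigr)^2\binom{2\ell}{\ell+j}\Big/\binom{2\ell}{\ell},\qquad 0<|j|\le\ell .
\]
Its transform is the convolution of two non-negative functions of mean $1$. One is a triangle of height $8$ supported in $[-\pi/4,\pi/4]$. The other is at most $(2\ell+1)\cos^{2\ell}(\theta/2)$. Thus $0\le\hat k\le8$, and $\hat k(\theta)\le Ce^{-\ell/7}$ for $\pi/2\le|\theta|\le\pi$.

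Let $r$ be the convolution of $v$ with $k$ in the variable $j_2$. Then $r\ge v$ and $\|r\|\le C\nu$, and the images $h_\sigma=r+f_\sigma$ are non-negative. After a common translation they are supported in $[0,N/2]^d$. By \eqref{e:sup},
\[
\begin{aligned}
|\hat h_\sigma-U_\sigma|&\le Ce^{-\ell/7}|\hat v|+C4^{-\ell}&&\text{if }\theta'\in\textstyle\bigcup_{\Gamma}I_\gamma,\\
|\hat h_\sigma-\hat r|&\le C4^{-\ell}&&\text{otherwise.}
\end{aligned}
\]
For large $C_0$ and distinct $\sigma,\sigma'$ in our family, it follows that
\[
\|\cM(h_\sigma)-\cM(h_{\sigma'})\|\le Ce^{-\ell/7}\nu,\qquad
\frac\nu2\le\|h_\sigma\|\le C\nu,\qquad
\|h_\sigma-h_{\sigma'}\|=\|f_\sigma-f_{\sigma'}\|\ge\frac\nu2 .
\]
The constants here do not depend on $C_0$. The first estimate also shows that the norms $\|h_\sigma\|$ agree to within $Ce^{-\ell/7}\nu$.

Now fix $C_0$ large. The normalized images have data within $\epsilon$ of one another, and Euclidean distances at least $2\delta_0$, for some $\delta_0=\delta_0(d)>0$. An open ball of radius $\delta_0$ contains at most one of them. We can therefore keep a fraction $1/(4(2N)^d)$ of them so that $\dist\ge\delta_0$ for all pairs. For large $N$ this leaves at least $e^{c_1D/3}$ images.
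\end{proof}

\section{Approximate Factors of a Holomorphic Function}\label{s:factors}

Let $\bbB_r$ be the open ball of radius $r$ about $0$ in $\bbC^d$. Fix $\Lambda\ge1$ and a holomorphic function $F$ on $\bbB_{21}$ with $|F|\le1$.

\begin{definition}
A holomorphic function $G$ on $\bbB_{21}$ is a \emph{$\Lambda$-factor} of $F$ if there is a holomorphic $H$ such that $|G|\le1$, $|H|\le1$ and $|GH-F|\le e^{-10\Lambda}$ on $\bbB_{21}$.
\end{definition}

\begin{theorem}\label{t:factors}
The $\Lambda$-factors of $F$ can be divided into at most $e^{C\Lambda}$ classes, so that the quotient of any two members of a class has a holomorphic logarithm on
\[
V=\{x\in\bbB_1:\ |F(x)|>e^{-\Lambda}\}.
\]
\end{theorem}

The exponent is linear in $\Lambda$ in every dimension, as it is for the exact factors of a polynomial of degree $\Lambda$. To prove this we count the possible winding numbers of $G$ along loops in $V$. These loops are generated at certain saddle points of $|F|$ times a Gaussian. When the center of the Gaussian is random, the average count of these saddles reduces to a problem in one variable.

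\begin{remark}
Morse theory for the logarithm of a holomorphic section goes back to Bott's proof of the Lefschetz theorem \cite{Bott}. Critical points of random sections are counted in \cite{DSZ}, and averaging over the center of a paraboloid is the device behind the Alexandrov--Bakelman--Pucci estimate \cite{CC}. The closest deterministic estimate we know is due to Buhovsky et al.\ \cite[Theorem 2.6]{BPPSS}. It bounds the persistent homology of $\{|F|\le e^{-\Lambda}\}$, in all degrees, by $C\Lambda^{2d}$. Our application requires a linear bound for the first homology of the complementary set, and control of the size of the winding numbers.
\end{remark}

\subsection{Critical Points of a Weighted Modulus}\label{s:crit}

The facts in this subsection hold for $d=1$ as well. For $a\in\bbB_1$ let
\[
\phi_a(x)=\log|F(x)|-\Lambda|x-a|^2 .
\]
The set $\{\phi_a\ge-9\Lambda\}$ is a compact subset of $\bbB_4$. Where $F\ne0$, put
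\[
\Phi=x-\frac1{2\Lambda}\overline{\partial F/F},\qquad Q=\frac1{2\Lambda}\bigl(\partial_i\partial_j\log F\bigr)_{i,j}.
\]
The real gradient of $\phi_a$ is $2\Lambda(a-\Phi)$, so its critical points are the solutions of $\Phi(x)=a$. Its Hessian is $-2\Lambda\,d\Phi$, where $d\Phi(v)=v-\overline{Qv}$.

Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of the complex symmetric matrix $Q$. By Takagi's factorization, $v^TQv=\sum\sigma_iv_i^2$ in suitable unitary coordinates. Thus $d\Phi$ has eigenvalues $1\pm\sigma_i$, and
\begin{equation}\label{e:det}
\det d\Phi=\prod_i(1-\sigma_i^2).
\end{equation}
The Hessian of $\phi_a$ has one positive eigenvalue for each $\sigma_i>1$.

Call $a$ \emph{regular} if the critical points in $\{\phi_a\ge-9\Lambda\}$ are non-degenerate and have distinct critical values. This is an open condition, and it holds for almost every $a$. Indeed, non-degeneracy follows from Sard's theorem. Non-degenerate critical points $x\ne x'$ move smoothly with $a$, and the difference of their critical values has gradient $2\Lambda(x-x')\ne0$.

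\subsection{Saddle Points on a Line}

Let $P$ be holomorphic near $\{|s|\le20\}\subset\bbC$, with $|P|\le1$. For $|b|<1$ put
\[
\psi_b(s)=\log|P(s)|-\Lambda|s-b|^2 .
\]
In this subsection we count only critical points with value greater than $-9\Lambda$. They lie in $\{|s|<4\}$. For regular $b$, let $\mu(b)$ be the number of local maxima. At a maximum the Jacobian \eqref{e:det} lies in $(0,1]$, so the change of variables formula gives
\begin{equation}\label{e:max}
\int_{|b|<1}\mu(b)\,db\le16\pi .
\end{equation}

A saddle point $s_0$ has two ascending and two descending sectors. A \emph{hole} of $s_0$ is a component of $\{|s|<20:\psi_b(s)<\psi_b(s_0)\}$ that lies in $\{|s|<4\}$ and contains exactly one of the descending sectors. If $s_0$ has a hole, let $\nu(s_0)$ be the least number of zeros of $P$, with multiplicity, in one of its holes.

\begin{lemma}\label{l:line}
If $b$ is regular, then at most $\mu(b)$ saddles have no hole. The other saddles satisfy $\sum\log(1+\nu(s_0))\le C\Lambda$.
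\end{lemma}

\begin{proof}
We may assume that $|P|>e^{-9\Lambda}$ at some point of $\{|s|<4\}$. Jensen's formula about this point, with radii $8$ and $16$, shows that $P$ has at most $n=\lceil13\Lambda\rceil$ zeros in $\{|s|<4\}$.

For $t>-9\Lambda$, one component of $\{\psi_b<t\}$ contains the annulus $4\le|s|<20$. Call it the outer component. Every other component contains a zero of $P$, because $\psi_b$ is superharmonic away from the zeros. Give each component a mass equal to the number of its zeros in $\{|s|<4\}$, and add $n$ to the mass of the outer component. All masses are positive integers, and their total is at most $2n$.

As $t$ increases no component is created. Two components merge exactly when $t$ passes a saddle that has a hole, and $\nu$ is then the smaller of the two masses. We claim that the product of $1+\nu$, over the mergers that form a component of mass $T$, is at most $4^{T-1}/T$. This is clear if there are no mergers. It persists when masses $T_1\le T_2$ merge, since
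\[
(1+T_1)(T_1+T_2)\le4T_1T_2 .
\]
The product over all mergers is therefore at most $4^{2n}$.

If a saddle at level $t$ has no hole, its descending sectors lie in the same component of $\{\psi_b<t\}$. Joining them gives a Jordan curve through the saddle that separates the ascending sectors. As $t$ decreases, such a saddle joins two components of $\{\psi_b>t\}$. These components are created only at maxima, so there are at most $\mu(b)$ such saddles.
\end{proof}

\subsection{Averaging over the Center}

We return to $d\ge2$. Let $X\subset\bbB_4$ be the set of points at which
\[
F(x)\ne0,\qquad|\Phi(x)|<1,\qquad\phi_{\Phi(x)}(x)>-9\Lambda,\qquad\sigma_1>1>\sigma_2 .
\]
Call the points of $X\cap\Phi^{-1}(a)$ the \emph{passes} of $\phi_a$. They are its non-degenerate critical points above level $-9\Lambda$ that have exactly one ascending direction.

Fix a finite $\frac14$-net $\cE$ of the unit sphere in $\bbC^d$. For $e\in\cE$ put
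\[
X_e=\{x\in X:\ |e^TQe|\ge\max(2,\sigma_1/2)\}.
\]
These sets cover $X\cap\{\sigma_1\ge4\}$.

For $x\in X_e$ write $x=w+se$ and $a=\Phi(x)=a^\perp+be$, with $w$ and $a^\perp$ Hermitian-orthogonal to $e$. The function $P(\cdot)=F(w+\cdot\,e)$ satisfies the assumptions of the previous subsection, and on this line $\psi_b=\phi_a+\Lambda|w-a^\perp|^2$. Thus $s$ is a saddle of $\psi_b$ with value greater than $-9\Lambda$. For fixed $w$, the map $s\mapsto b$ is the one-variable version of $\Phi$, and its Jacobian is $1-|e^TQe|^2$.

Set $\kappa_e(x)=\log(1+\nu(s))$ if $b$ is regular for $P$ and $s$ has a hole. Otherwise set $\kappa_e(x)=\Lambda$. This function is measurable, as it is locally constant on the relatively open set where $b$ is regular. Define the \emph{cost} $\kappa(x)$ of $x\in X$ to be the minimum of $\Lambda$ and of all $\kappa_e(x)$ with $x\in X_e$.

\begin{lemma}\label{l:cost}
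There is a regular $a\in\bbB_1$ for which the passes of $\phi_a$ have total cost at most $C\Lambda$.
\end{lemma}

\begin{proof}
The integral of the total cost over $a\in\bbB_1$ equals $\int_X\kappa\,|\det d\Phi|\,dx$. By \eqref{e:det}, $|\det d\Phi|\le\sigma_1^2$ on $X$. So the region $\sigma_1\le4$ contributes at most $16\Lambda\operatorname{vol}(\bbB_4)$. On $X_e$ we have
\[
|\det d\Phi|\le4|e^TQe|^2\le6\bigl(|e^TQe|^2-1\bigr).
\]
Fix $w$ and change variables from $s$ to $b$. Almost every $b$ is regular, so Lemma~\ref{l:line} and \eqref{e:max} give
\[
\int_{\{s:\,w+se\in X_e\}}\kappa_e\,\bigl(|e^TQe|^2-1\bigr)\,ds\le\int_{|b|<1}\bigl(C\Lambda+\Lambda\mu(b)\bigr)\,db\le C\Lambda .
\]
Integrate over $|w|<4$ and sum over $e\in\cE$. The average total cost is at most $C\Lambda$, and almost every $a$ is regular.
\end{proof}

\subsection{Winding Numbers}

\begin{proof}[Proof of Theorem~\ref{t:factors}]
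Take $a$ from Lemma~\ref{l:cost} and let $\Omega=\{\phi_a>-9\Lambda\}$. On $\Omega$ we have $|F|>e^{-9\Lambda}>|GH-F|$. Thus a $\Lambda$-factor $G$ has no zeros there, and its winding numbers define a homomorphism $\alpha_G:H_1(\Omega;\bbZ)\to\bbZ$.

At most $C$ passes have cost $\Lambda$. Call them exceptional. Every other pass $x$ has a hole $\mathcal D$ in a complex line, containing $\nu_x$ zeros of $F$, where $\log(1+\nu_x)=\kappa(x)$. The only critical point of $\psi_b$ on $\partial\mathcal D$ is $x$, and the two arcs of $\partial\mathcal D$ at $x$ border different ascending sectors. Push $\partial\mathcal D$ slightly uphill within the line, keeping $x$ fixed. We obtain a cycle $\gamma_x$ that crosses $x$ once, in a direction on which the Hessian of $\phi_a$ is positive, and otherwise lies in $\{\phi_a>\phi_a(x)\}$. By Rouch\'e's theorem $GH$ has $\nu_x$ zeros in $\mathcal D$, so
\[
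\alpha_G(\gamma_x)\in\{0,1,\dots,\nu_x\}.
\]
The list of these numbers has at most $\prod(1+\nu_x)\le e^{C\Lambda}$ possible values.

By Morse theory \cite[\S3]{Milnor}, lowering $t$ through a critical value changes $\{\phi_a\ge t\}$ by attaching a $k$-cell, where $k$ is the number of positive eigenvalues of the Hessian. The first homology can gain a generator only when $k=1$, and it then gains at most one. At a non-exceptional pass, $\gamma_x$ runs once through the new cell, so it serves as this generator. Hence $H_1(\Omega;\bbZ)$ is generated by the $\gamma_x$ and at most $C$ further cycles. Once the numbers $\alpha_G(\gamma_x)$ are fixed, $\alpha_G$ lies in an affine subspace of $\operatorname{Hom}(H_1(\Omega;\bbZ),\bbR)$ of dimension at most $C$.

A crude bound handles these last dimensions. Put $\eta=e^{-\Lambda}/20$. On $V$ we have $|G|\ge e^{-\Lambda}/2$. By Cauchy's estimates, the closed ball of radius $3\eta$ about any $y\in V$ lies in $\Omega$, and $|G/G(y)-1|\le1/2$ on it. Let $Z$ be a maximal $\eta$-separated subset of $V$, so that $|Z|\le e^{C\Lambda}$. Form a graph by joining points of $Z$ at distance at most $3\eta$, and map its edges to straight segments. Every loop in $V$ is homotopic in $\Omega$ to a closed walk in this graph.

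The homology of the graph has a basis of simple cycles. The winding number of $G$ along each of them is an integer of modulus at most $|Z|$. The vector of these integers depends linearly on $\alpha_G$. After the $\alpha_G(\gamma_x)$ are fixed, it lies in an affine space of dimension at most $C$, and is therefore determined by at most $C$ of its coordinates. So it takes at most $(2|Z|+1)^C\le e^{C\Lambda}$ values.

In all there are at most $e^{C\Lambda}$ possibilities for the winding numbers of $G$ on $V$. If $G$ and $G'$ have the same winding numbers, then $G'/G$ has a holomorphic logarithm on $V$.
\end{proof}

\section{Covering the Solution Set}\label{s:upper}

We now prove Theorem~\ref{t:upper}. Since $\Sigma_\epsilon(f)$ has diameter at most $4$, we may assume that $L$ is larger than any given constant depending on $d$.

In this section $g\in B_S$ is identified with the entire function
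\[
g(x)=\sum_{j\in S}g_je^{ij\cdot x/N},
\]
which has period $2\pi N$ in each variable. Its $L^2$ norm on the real torus is $\|g\|$, and its DFT consists of the values $g(\pi k)$. Put $g^*(x)=\overline{g(\bar x)}$, so that $gg^*=|g|^2$ at real points. The functions $g$, $g^*$ and $gg^*$ all have frequencies in $[-1,1]^d$.

\subsection{From Samples to Intensities}

Double oversampling is essentially the critical rate for $gg^*$, and at this rate the $\ell^1$ norm of the samples does not control the $L^1$ norm uniformly in $N$. We treat the few highest frequencies separately.

\begin{lemma}\label{l:samples}
The set $\Sigma_\epsilon(f)$ can be divided into at most $\exp(CN^d/L^{d-1})$ parts, so that $\|gg^*-g'g'^*\|_1\le e^{-L/2}$ whenever $g$ and $g'$ lie in the same part.
\end{lemma}

\begin{proof}
Let $E=gg^*-ff^*$. Then $\|E\|_1\le5$. By the Cauchy--Schwarz inequality, the mean of $|E(\pi k)|$ over $k\in J$ is at most $3\epsilon\le3e^{1-L}$.

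Put $n=\lceil N/L^d\rceil$. Let $W$ be the de la Vall\'ee Poussin kernel whose coefficient at frequency $j/N$ is
\[
\prod_{i=1}^d\frac{(N-|j_i|)_+-(N-n-|j_i|)_+}{n}.
\]
Writing each factor in terms of two Fej\'er kernels gives $\|W\|_1\le(2L^d)^d$. The indices with all $|j_i|<N$ are distinct modulo $2N$. Hence $(W*E)(x)$ is the mean over $k\in J$ of $E(\pi k)W(x-\pi k)$, and
\[
\|W*E\|_1\le CL^{d^2}e^{-L}.
\]

The remainder $E-W*E$ has $L^1$ norm at most $6$. It involves only indices with $N-n<|j_i|<N$ for some $i$, so it lies in a fixed space of dimension at most $CN^d/L^d$. The ball of radius $6$ in this space is covered by $\exp(CN^d/L^{d-1})$ balls of radius $e^{-L}$. Classify $g$ by a ball that contains its remainder.
\end{proof}

Fix one part $\mathcal G$. From now on $f$ denotes a fixed member of $\mathcal G$. Put $\epsilon_1=e^{-L/2}$. Every $g\in\mathcal G$ has $\|g\|\le2$, and $E=gg^*-ff^*$ satisfies $\|E\|_1\le\epsilon_1$.

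\subsection{Good Points}

For a trigonometric polynomial $h$ on the torus with frequencies in $[-1,1]^d$, and real $y$, let
\[
h^\sharp(y)=\sum_\beta2^{-|\beta|}|\partial^\beta h(y)|,
\]
where the sum is over all multi-indices. Bernstein's inequality and Taylor's formula give
\begin{equation}\label{e:sharp}
\|h^\sharp\|_p\le2^d\|h\|_p\quad(p=1,2),\qquad|h(y+z)|\le h^\sharp(y)\,e^{2\sqrt d\,|z|}\quad(z\in\bbC^d).
\end{equation}
Note also that $(h^*)^\sharp=h^\sharp$.

Divide the torus into cubical \emph{cells} of side $R\in[c_0L/2,c_0L]$. The small constant $c_0$ is chosen below, and the division is possible because $L\le N$. Put
\[
T=\lfloor R^{1/(2d+1)}\rfloor,\qquad r=R/T,\qquad A=\exp(T^{1/3}),
\]
and divide each cell into $T^d$ \emph{subcells} of side $r$. Since $L$ is large, $A\le e^r$ and $A^2\epsilon_1\le1/100$.

\begin{definition}
A real point $y$ is \emph{good} for $g\in\mathcal G$ if
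\[
f^\sharp(y)+g^\sharp(y)<A|f(y)|\qquad\text{and}\qquad E^\sharp(y)\le A^2\epsilon_1|f(y)|^2 .
\]
\end{definition}

The other points form a set $\operatorname{Bad}(g)$ that carries little energy. Indeed, by \eqref{e:sharp},
\begin{equation}\label{e:bad}
\int_{\operatorname{Bad}(g)}|f|^2\le A^{-2}\bigl(\|f^\sharp+g^\sharp\|_2^2+\|E^\sharp\|_1/\epsilon_1\bigr)\le CA^{-2}.
\end{equation}
At a good point, $|g(y)|/|f(y)|$ lies between $0.99$ and $1.01$. By \eqref{e:sharp} and Cauchy's estimates, there is a radius $\rho=c/A$ such that
\begin{equation}\label{e:near}
\tfrac12|f(y)|\le|f(x)|,\ |f^*(x)|,\ |g(x)|\le2|f(y)|\qquad\text{if $y$ is good and }|x-y|\le4\rho .
\end{equation}
Here $x$ may be complex.

\subsection{The Labels}

We attach to each $g\in\mathcal G$ one label for every cell and one for every subcell. A cell or subcell that contains no good point for $g$ is labeled ``empty.''

Consider a cell, with center $x_0$, that contains a good point. Let $\mu>0$ be the supremum of $|f|$ on the cell. By \eqref{e:sharp} there is $C_1=C_1(d)$ such that, on the complex ball $|x-x_0|<21\sqrt d\,R$,
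\[
|f|,\ |f^*|,\ |g|,\ |g^*|\le\mu e^{C_1R},\qquad|E|\le\epsilon_1\mu^2e^{2C_1R},
\]
and such that $|f(y)|\ge\mu e^{-C_1R}$ at each good point $y$ of the cell. Put
\[
F=\frac{ff^*}{\mu^2e^{2C_1R}},\qquad G=\frac g{\mu e^{C_1R}},\qquad\Lambda=(4C_1+2)R .
\]
Choose $c_0\le1$ so that $10\Lambda\le L/2$. In the variable $(x-x_0)/(\sqrt d\,R)$, the function $G$ is then a $\Lambda$-factor of $F$, with $H=G^*$. The function $F$ does not depend on $g$. The label of the cell is the class of $G$ given by Theorem~\ref{t:factors}.

If $g$ and $g'$ have the same non-empty label on this cell, then
\begin{equation}\label{e:log}
g'/g=e^u,\quad|\operatorname{Re}u|\le CR\qquad\text{on }V=\{|x-x_0|<\sqrt d\,R,\ |F(x)|>e^{-\Lambda}\},
\end{equation}
with $u$ holomorphic. The bound holds because $e^{-\Lambda}/2\le|G|,|G'|\le1$ on $V$.

Now consider a subcell that contains a good point $y$. In each subcell fix, independently of $g$, a $\rho$-dense set of at most $(CrA)^d$ real points. Choose one of them, $y_0$, with $|y-y_0|\le\rho$. The label of the subcell consists of $y_0$ and the Taylor coefficients of $g/f(y_0)$ at $y_0$ of order at most $T$, rounded to the lattice $e^{-T}(\bbZ+i\bbZ)$.

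On the unit polydisc about $y_0$ we have $|g/f(y_0)|\le CA$, so all the Taylor coefficients are at most $CA$ in modulus. Hence a subcell has at most $\exp(CT^{d+1})$ possible labels. Moreover, if $g$ and $g'$ have the same label, then summing the Taylor series and using \eqref{e:near} gives
\begin{equation}\label{e:jet}
|g'/g-1|\le Ce^{-T}\qquad\text{for }|x-y_0|\le\rho .
\end{equation}

Since $T^{2d+1}\le R$, a cell and its subcells together have at most $e^{CR}$ labelings. There are $(2\pi N/R)^d$ cells, so the total number of labelings is at most
\begin{equation}\label{e:count}
\exp(CN^d/L^{d-1}).
\end{equation}

\subsection{Images with the Same Labels}

It remains to spread the estimate \eqref{e:jet} to all good points of the subcell. On a complex line through $y_0$, and at the scale $r$, the set $V$ omits only tiny discs. Because $u$ is single-valued, these discs are almost removable.

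\begin{lemma}\label{l:same}
If $g,g'\in\mathcal G$ have the same labels, then $|g'-g|\le|g|/A$ at every point that is good for $g$.
\end{lemma}

\begin{proof}
Let $y_1$ be good for $g$, and let $y_0$ be the point recorded for its subcell. Put $r_1=\sqrt d\,r$. Write $y_1=y_0+s_1e$, where $e$ is a real unit vector and $0\le s_1\le r_1$.

\emph{The omitted discs.} Let $P(s)=(ff^*)(y_0+se)/|f(y_0)|^2$. Then $P(0)=1$, and $|P|\le e^{Cr}$ for $|s|\le32r_1$ by \eqref{e:sharp} and \eqref{e:near}. By Jensen's formula, the set $Z$ of zeros of $P$ in $\{|s|<16r_1\}$ has $m\le Cr$ elements, with multiplicity. By \eqref{e:near}, $Z$ is at distance at least $3\rho$ from both $0$ and $s_1$.

Let $\tau=e^{-c_1T}$, and put
\[
U=\{|s|<8r_1:\ |s-\zeta|>\tau\text{ for all }\zeta\in Z\}.
\]
Divide $P$ by its Blaschke product on $\{|s|<16r_1\}$, and apply Harnack's inequality to the logarithm of the modulus of the quotient. This gives
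\[
|P|\ge e^{-Cr}\Bigl(\frac{\tau}{24r_1}\Bigr)^m\ge e^{-R}\qquad\text{on }U .
\]
The last inequality holds for a small $c_1=c_1(d)$ and large $R$, because $rT=R$ and $r\log r=o(R)$. Since $|F(y_0)|\ge e^{-4C_1R}/4$ and $T>16$, the points $y_0+se$ with $s\in U$ lie in the set $V$ of \eqref{e:log}.

Thus $v(s)=u(y_0+se)$ is holomorphic on $U$. The bound on its real part implies
\begin{equation}\label{e:deriv}
|v'(s)|\le CR/t\qquad\text{if $U$ contains the open disc of radius $t$ about $s$.}
\end{equation}
For large $R$, both $\tau$ and $\tau m$ are much smaller than $\rho$, so $U$ contains $\{|s|\le\rho\}$. By \eqref{e:jet}, after subtracting a multiple of $2\pi i$ from $v$, we have $|v|\le Ce^{-T}$ on this disc.

\emph{Removing the discs.} Choose $r_2\in[2r_1,4r_1]$ so that the circle $|s|=r_2$ is at distance at least $c$ from $Z$. Let $Y$ be the union of the closed discs of radius $\tau'$ about the zeros inside this circle. Choose $\tau'\in[2\tau,3\tau]$ so that $\partial Y$ consists of disjoint Jordan curves. Cauchy's formula on $\{|s|<r_2\}\setminus Y$ gives
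\[
v=v_0+v_1 ,
\]
where $v_0$ is the integral over the circle and $v_1$ is the integral over $\partial Y$. The function $v_0$ is holomorphic on the whole disc $\{|s|<r_2\}$.

The length of $\partial Y$ is at most $6\pi\tau m$. By \eqref{e:deriv}, $v$ varies by at most $CRm$ on each of its curves. If $|s|\le\rho$ or $s=s_1$, then each curve is at distance at least $\rho$ from $s$ and is too short to surround $s$. We may therefore subtract a constant from $v$ on each curve without changing $v_1(s)$. At these points,
\[
|v_1(s)|\le CRm^2\tau/\rho\le e^{-c_1T/2}.
\]
In particular $|v_0|\le e^{-cT}$ on $\{|s|\le\rho\}$.

\emph{Propagation.} By \eqref{e:deriv}, $v$ is within $CRr$ of a constant on the circle $|s|=r_2$. So $v_0$ is within $CRr$ of that constant on $\{|s|\le3r_1/2\}$. As $v_0(0)$ is small, $|v_0|\le CR^2$ there. Apply Hadamard's three circles theorem with radii $\rho$, $r_1$ and $3r_1/2$. The exponent attached to the smallest circle is
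\[
\frac{\log(3/2)}{\log(3r_1/(2\rho))}\ge cT^{-1/3}.
\]
Consequently, for large $R$,
\[
|v(s_1)|\le CR^2\exp(-cT^{2/3})+e^{-c_1T/2}\le\frac1{2A}.
\]
Since $g'(y_1)=g(y_1)e^{v(s_1)}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Divide $\Sigma_\epsilon(f)$ by Lemma~\ref{l:samples}, and divide each part according to the labels. By \eqref{e:count} this gives at most $\exp(CN^d/L^{d-1})$ sets. If $g$ and $g'$ lie in the same set, then Lemma~\ref{l:same} and \eqref{e:bad} give
\[
\|g-g'\|^2\le\frac{\|g\|^2}{A^2}+2\int_{\operatorname{Bad}(g)}\bigl(|g|^2+|g'|^2\bigr)\le\frac C{A^2}+4\epsilon_1\le\frac C{A^2}.
\]
Finally, $A\ge\exp(cL^{1/(6d+3)})$.
\end{proof}

\section{Conclusions}

The $\epsilon$-non-uniqueness found in \cite{BEGM} can be amplified to $\exp(cN^d/L^{d-1})$ well-separated solutions, and only the constant in this exponent can be improved. The two bounds describe the same picture. At precision $e^{-L}$, regions of the spectrum about $L$ samples apart can behave independently. Within one such region, the ambiguity has the same order as that of the exact factorizations of a polynomial of degree $L$.

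These are worst-case statements. They do not characterize the $\epsilon$-unique images, and they give no efficient way to list the solutions. Our examples in the range $L\ll N$ also have soft edges. It remains open how much the count decreases for the sharply masked objects and external references proposed in \cite{BEGM}.

\end{document}
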